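# The Spectrum of the Wasserstein Information Matrix in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernelized Wasserstein natural gradient trains classifiers with millions of parameters using an information matrix of rank five. We ask what the spectrum of the exact matrix is. For a wide random network with $d$ outputs and inputs on the unit sphere of $\mathbb R^p$, we show that, as $p\to\infty$, it has $\binom{d+k}{k+1}$ eigenvalues asymptotic to $a_kp^{-k}$ for each $k\ge0$. The constant $a_k$ is an explicit sum over trees. These multiplicities do not grow with $p$, whereas those of the Gauss–Newton matrix are of order $p^k$. We deduce that a bounded number of basis points recovers the natural gradient with any polynomially small damping $\epsilon$, and that the required batch size is of order $1/\epsilon$. For ReLU networks, the numerical rank stays polylogarithmic throughout lazy training. As a consequence, the Wasserstein natural gradient removes the $d$ outliers of the curvature and leaves the bulk of its spectrum unchanged.

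## 1 Introduction

Natural gradient methods precondition the gradient by an information matrix (Amari, 1998). The spectrum of this matrix determines both the cost of approximating the update and its possible benefit. For the Fisher, or Gauss–Newton, matrix of a wide network, the spectrum is well understood (Pennington and Worah, 2018; Karakida et al., 2019; Fan and Wang, 2020). There is one outlier per output. For inputs of large dimension $p$, the outliers are followed by about $p^k$ eigenvalues of order $p^{-k}$, for $k=1,2,\dots$ (Yang and Salman, 2019; Ghorbani et al., 2021).

Much less is known about the Wasserstein information matrix (Li and Montúfar, 2018; Chen and Li, 2018), which is defined through an elliptic equation. Explicit formulas cover special families such as Gaussians and one-dimensional models (Malagò et al., 2018; Li and Zhao, 2019, 2023). Arbel et al. (2020) applied it to deep classifiers by treating the input as a latent variable and the logits as a sample from an implicit model. Their kernelized Wasserstein natural gradient (KWNG) replaces the matrix by an estimate of rank $M$ built from $N$ samples. Their guarantees, which concern the undamped gradient, need $M$ of order at least $dN^{1/3}\log N$ and depend on the smallest eigenvalue of the matrix. Yet their classification experiments use $M=5$.

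This paper asks whether the Wasserstein information matrix of a classifier really has low rank. We show that it does, by computing its spectrum at every polynomial scale. We know of no earlier result on this spectrum. The logits are asymptotically Gaussian, but a Gaussian approximation gives the wrong eigenvalues from order $p^{-2}$ on. We obtain the right ones by reducing the elliptic problem to finitely many cumulants of the logits and evaluating their gradients with a rigorous replica argument.

Section 2 introduces the information matrices and the network model. Section 3 states the spectral law and its consequences for estimation and training, and Section 4 gives two examples. The proofs are in the appendix.

## 2 Information Matrices of Wide Networks

### 2.1 General Formulation

Let $\nu$ be the input distribution, $h_\theta(z)\in\mathbb R^d$ the logits, and $\rho_\theta=(h_\theta)_\#\nu$ their law. Write $B(z)$ for the Jacobian of $h_\theta(z)$ in $\theta$, and $\bar B=\int B\,d\nu$. For a test function $f$, set

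$$D(f)=\int B(z)^\top\nabla f(h_\theta(z))\,d\nu(z).$$

The *Wasserstein information matrix* has the dual expression (Arbel et al., 2020, Proposition 3)

$$u^\top G_W(\theta)u=\sup_{f\in C_c^\infty(\mathbb R^d)}\ 2D(f)^\top u-\int|\nabla f|^2d\rho_\theta. \tag{1}$$

This is the squared norm of the projection of $Bu$ onto the closure of $\{\nabla f\circ h_\theta\}$ in $L_2(\nu)^d$. That space contains the constants and consists of functions of $h_\theta$. Hence

$$|\bar Bu|^2\le u^\top G_W(\theta)u\le\big\|\mathbb E_\nu[Bu\mid h_\theta]\big\|^2_{L_2(\nu)}\le u^\top G_{GN}u, \tag{2}$$

where $G_{GN}=\int B^\top B\,d\nu$ is the Gauss–Newton matrix.

KWNG draws independent $Z_1,\dots,Z_N\sim\nu$ and uniform indices $i_1,\dots,i_M\in\{1,\dots,d\}$, and sets $X_n=h_\theta(Z_n)$. Given a kernel $\mathsf k$ with reproducing kernel Hilbert space $\mathcal H$, let $\mathcal H_M$ be the span of the functions $\partial_{i_j}\mathsf k(X_j,\cdot)$, $j\le M$. With $\widehat D$ the empirical version of $D$ and $\lambda\ge0$, define

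$$u^\top G_{M,N}u=\sup_{f\in\mathcal H_M}\ 2\widehat D(f)^\top u-\frac1N\sum_{n=1}^N|\nabla f(X_n)|^2-\lambda\|f\|_{\mathcal H}^2. \tag{3}$$

With identity damping, KWNG multiplies the Euclidean gradient by $(G_{M,N}+\epsilon I)^{-1}$.

### 2.2 Wide Networks

From now on $\nu$ is uniform on the unit sphere of $\mathbb R^p$, and $d$ is fixed. A network with $L$ hidden layers of width $m$ is given by

$$\varphi^0=z,\qquad x^l=\sigma_wW^l\varphi^{l-1}+\sigma_bb^l,\qquad\varphi^l=\sigma(x^l)/\sqrt m,\qquad h^{(m)}=x^{L+1}. \tag{4}$$

The entries of $W^l$ and $b^l$ are independent standard Gaussians, and $\sigma_w,\sigma_b>0$. The activation $\sigma$ is nondecreasing, Lipschitz, piecewise $C^1$ and not affine.

As $m\to\infty$, the outputs become independent Gaussian processes with a covariance $\Sigma(z\cdot z')$. The tangent kernel $B(z)B(z')^\top$ converges in probability to a deterministic limit $\kappa(z\cdot z')I_d$ (Jacot et al., 2018; Yang, 2020). The constant term of $\Sigma$ is a random translation of the logits. Translating or rescaling the logits with $B$ fixed does not change (1), so we normalize $\Sigma$ to

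$$\xi(t)=\frac{\Sigma(t)-\Sigma(0)}{\Sigma(1)-\Sigma(0)}.$$

The *infinite-width model* is the linearized network (Lee et al., 2019)

$$h_\theta(z)=h(z)+B(z)\theta,\qquad B(z)\theta=\big(\theta_i^\top\psi(z)\big)_{i\le d}. \tag{5}$$

Here the coordinates of $h$ are independent centered Gaussian processes with covariance $\xi(z\cdot z')$. Writing $\kappa(t)=\sum\kappa_lt^l$, the feature map $\psi(z)=(\sqrt{\kappa_l}\,z^{\otimes l})_{l\ge0}$ takes values in a Hilbert space $\mathcal F$, and $\theta\in\mathcal F^d$. We use matrix notation for operators and write $G_W=G_W(0)$ and $\rho=\rho_0$.

We use two assumptions.

**(A)** The functions $\xi=\sum\xi_lt^l$ and $\kappa$ do not depend on $p$ and have nonnegative summable coefficients. Moreover $\xi(0)=0$, $\xi(1)=1$, and $\kappa(0),\kappa'(0),\xi'(0),\xi''(0)$ are positive.

**(B)** There are $c,\zeta>0$ such that $\sum_{j\ge l}\xi_j\ge cl^{-\zeta}$ for all $l\ge1$.

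Assumption (A) is in force throughout and holds for every network (4). Assumption (B) is needed only for Theorem 4 and holds for ReLU networks. Both claims are checked in Appendix A.2.

In the model (5), $G_{GN}$ is the Hessian of the squared loss. It has an eigenvalue $\mu_l$ of multiplicity $dn_l$ for each $l$, where $n_l\sim p^l/l!$ is the dimension of the spherical harmonics of degree $l$. If $t=z\cdot z'$ for independent inputs, then

$$\mu_0=\mathbb E\kappa(t)\to\kappa(0),\qquad\mu_1=\mathbb E[t\kappa(t)]\sim\kappa'(0)/p,\qquad\mu_l\le\kappa(1)/n_l. \tag{6}$$

In particular, $G_{GN}-\bar B^\top\bar B\preceq\mu_1I$ for large $p$.

## 3 The Spectrum and Its Consequences

Limits are taken as $p\to\infty$ unless stated otherwise, and $\lambda_i$ denotes the $i$-th largest eigenvalue. We write $G\approx_\delta G'$ when $(1-\delta)G'\preceq G\preceq(1+\delta)G'$. We write $G\approx G'$ when this holds with probability tending to one for every $\delta>0$.

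### 3.1 The Spectral Law

Let $S_j$ be the space of vectors $D(F)$, where $F$ is a polynomial of degree at most $j+1$. It is spanned by the gradients of the moments of the logits up to that order. Let $P_j$ be the orthogonal projector onto $S_j\cap S_{j-1}^\perp$, with $S_{-1}=\{0\}$. Define

$$r_k=\binom{d+k+1}{d}-1,\qquad a_0=\kappa(0),\qquad a_k=\frac{d^{k-1}}{dt^{k-1}}\Big[\kappa'(t)\,\xi'(t)^k\Big]_{t=0}\quad(k\ge1). \tag{7}$$

Every $a_k$ is positive by (A).

**Theorem 1.** *Fix $k\ge0$. In the model (5), with probability tending to one, $P_j$ has rank $\binom{d+j}{j+1}$ for all $j\le k$. Uniformly over $\epsilon\ge p^{-k}$,*

$$G_W+\epsilon I\ \approx\ \sum_{j=0}^k\frac{a_j}{p^j}P_j+\epsilon I. \tag{8}$$

*In particular, $p^k\lambda_i(G_W)\to a_k$ in probability whenever $r_{k-1}<i\le r_k$.*

The proof is in Appendix B.2. By the Leibniz rule and Cayley's count of trees with given degrees,

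$$a_k=\sum_T\kappa^{(\deg0)}(0)\prod_{i=1}^k\xi^{(\deg i)}(0),$$

where $T$ ranges over the trees on $\{0,\dots,k\}$. The star centered at $0$ gives $\kappa^{(k)}(0)\xi'(0)^k$. This is the contribution expected from the degree $k$ spherical harmonics in a degree $k$ Hermite polynomial of the logits. That polynomial also has small components of lower degree. The tangent kernel amplifies them to the same order, and they account for the other trees.

Convergence of the logits gives only a lower bound on the supremum (1), so the passage to finite networks needs its own argument. It is given in Appendix B.3.

**Theorem 2.** *Let $G_W^{(m)}$ be the Wasserstein information matrix of the network (4) at initialization, with respect to all weights and biases. For $r_{k-1}<i\le r_k$ and $\delta>0$,*

$$\lim_{p\to\infty}\ \limsup_{m\to\infty}\ \mathbb P\big(|p^k\lambda_i(G_W^{(m)})-a_k|>\delta\big)=0.$$

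### 3.2 Basis Points and Batch Size

The next result, proved in Appendix B.4, shows that the random basis of KWNG finds the relevant directions.

**Theorem 3.** *Consider the model (5) at $\theta=0$, with a Gaussian kernel $\mathsf k$ of fixed bandwidth. Fix $k$. Let $\epsilon\ge p^{-k}$, $N\to\infty$ and $\lambda\to0$, where $\lambda=0$ is allowed.*

*(a) For every $\delta>0$ there is an $M_0$, depending only on $d,k,\delta$ and the bandwidth, with the following property. If $M\ge M_0$ is fixed and $N\epsilon\to\infty$, then with probability at least $1-\delta-o(1)$,*

$$G_{M,N}+\epsilon I\approx_\delta G_W+\epsilon I.$$

*(b) For every fixed $M\ge1$,*

$$\sup_{u\ne0}\frac{u^\top(G_{M,N}+\epsilon I)u}{u^\top(G_W+\epsilon I)u}\ge(1-o_P(1))\Big(1+\frac{\kappa(1)-\kappa(0)}{N\epsilon}\Big).$$

By (a), KWNG returns the damped natural gradient of any loss with relative error at most $\delta/(1-\delta)$, in the norm defined by $G_W+\epsilon I$. The number of basis points depends on neither the batch size, the input dimension nor the depth. By (b), the condition $N\epsilon\to\infty$ cannot be removed.

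### 3.3 The Rank During Training

Trained logits are not Gaussian, and they depend on the whole optimization path. The following bound, proved in Appendix B.5, holds simultaneously over a large set of parameters.

**Theorem 4.** *Assume (B) in the model (5). For every $A>0$ there is a $C$ such that the following holds with probability tending to one. For all $\theta$ with $|\theta|\le p^A$ and $\|h_\theta\|_{L_2(\nu)}\le A$, the matrix $G_W(\theta)$ has at most $(\log p)^C$ eigenvalues larger than $p^{-A}$.*

With bounded labels, this covers any optimizer that keeps the squared loss bounded and takes polynomially many steps of polynomial length.

Low rank also limits what the preconditioner can achieve.

**Proposition 5.** *In the model (5), let $p$ be large and $0<\epsilon\le\mu_1$. Let $\tilde\lambda_i$ be the eigenvalues of $\epsilon(G_W(\theta)+\epsilon I)^{-1}G_{GN}$. If $\lambda_{r+1}(G_W(\theta))\le\delta\epsilon$, then*

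$$\frac{\lambda_{i+r}(G_{GN})}{1+\delta}\le\tilde\lambda_i\le\min\{\mu_1,\lambda_i(G_{GN})\}\qquad\text{for all }i.$$

For polynomially small $\epsilon$ we may take $\delta\to0$, with $r$ bounded in the setting of Theorem 1 and polylogarithmic in that of Theorem 4.

### 3.4 Practical Considerations

**Choice of damping.** If $p^{-k-1}\ll\epsilon\ll p^{-k}$, Theorem 1 shows that $\epsilon(G_W+\epsilon I)^{-1}$ differs from the projector onto $S_k^\perp$ by $o_P(1)$ in norm. The rescaled update is then the Euclidean gradient step that preserves the moments of the logits up to order $k+1$.

**Gain in conditioning.** The eigenvalue $\mu_1$ has multiplicity $dp$, so Proposition 5 gives $\tilde\lambda_1\sim\kappa'(0)/p$. The largest curvature thus falls by a factor $p\,\kappa(0)/\kappa'(0)$, and all but a vanishing fraction of each later level is asymptotically unchanged. Lowering the damping to another power of $p$ brings no further gain. Centering the logits removes the same $d$ outliers (Karakida et al., 2019).

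**Scope.** We treat spherical inputs, fixed $d$ and identity damping, and the width tends to infinity first. The residual networks and adaptive diagonal damping used by Arbel et al. (2020) are outside this setting. Our results explain why $M$ need not grow with the network, but do not justify the particular value $M=5$.

## 4 Examples

**Exponential kernel.** If $\Sigma(t)=\kappa(t)=e^t$, all trees have the same weight, and $a_k=(k+1)^{k-1}/(e-1)^k$.

**One hidden ReLU layer.** Without biases and up to scale, the kernels are

$$\Sigma(t)=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+O(t^4),\qquad\kappa(t)=\Sigma(t)+t\Sigma'(t).$$

They satisfy (A). With $c=\pi/(2\pi-2)$, formula (7) gives

$$a_0=\frac1\pi,\qquad a_1=c,\qquad a_2=\frac{7c^2}{\pi},\qquad a_3=\frac{60c^3}{\pi^2}.$$

The star contributes only $3/7$ of $a_2$, and nothing to $a_3$. Indeed $\mu_3=0$, so $G_W$ has a level that $G_{GN}$ lacks. For $d=10$, the first three levels of $G_W$ have multiplicities $10$, $55$ and $220$. Those of $G_{GN}$ have multiplicities $10$, $10p$ and about $5p^2$.

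## A Preliminaries

### A.1 Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|_\gamma$ its $L_2$ norm. The orthonormal Hermite polynomials $H_\alpha$ satisfy

$$\sum_\alpha H_\alpha(x)\frac{\beta^\alpha}{\sqrt{\alpha!}}=e^{\beta\cdot x-|\beta|^2/2},\qquad\int\nabla H_\alpha\cdot\nabla H_{\alpha'}\,d\gamma=|\alpha|\,\delta_{\alpha\alpha'}.$$

Fix an integer $K\ge1$. Let $\pi$ be the projector in $L_2(\gamma)$ onto polynomials of degree less than $K$, acting coordinatewise. Set

$$R=\sqrt{2K\log p},\qquad\mathcal B=\{|x|\le R\},\qquad\mathcal B'=\{|x|\le R-1\}.$$

For every fixed $n$,

$$\int_{\mathbb R^d\setminus\mathcal B'}(1+|x|)^nd\gamma=O(p^{-K/2}). \tag{9}$$

Define

$$G_K=\sum_{1\le|\alpha|\le K}\frac1{|\alpha|}D(H_\alpha)D(H_\alpha)^\top.$$

We write $\|u\|_W$, $\|u\|_K$ and $\|u\|_{M,N}$ for the seminorms of $G_W$, $G_K$ and $G_{M,N}$. Thus $\|u\|_K$ is the supremum of $D(F)^\top u$ over polynomials $F$ of degree at most $K$ with $\|\nabla F\|_\gamma\le1$. All terms $o_P$ and $O_P$ are uniform in $u$.

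Finally, let $e_l=\mathbb E|t|^l$, where $t=z\cdot z'$. The variable $t^2$ has the Beta$(\frac12,\frac{p-1}2)$ law. Hence, for every fixed integer $n\ge0$,

$$\sum_{l\ge K}l^ne_l\le C\,\mathbb E\big[|t|^K(1-t^2)^{-n-1}\big]=O(p^{-K/2}). \tag{10}$$

### A.2 Assumptions

For the network (4), the covariances of the layers satisfy $\Sigma_1(t)=\sigma_w^2t+\sigma_b^2$ and

$$\Sigma_{l+1}(t)=\sigma_b^2+\sigma_w^2\sum_nc_{l,n}^2\Big(\frac{\Sigma_l(t)}{\Sigma_l(1)}\Big)^n,$$

where the $c_{l,n}$ are the Hermite coefficients of $\sigma(\sqrt{\Sigma_l(1)}\,\cdot)$ (Daniely et al., 2016). Some $c_{l,n}$ with $n\ge2$ is nonzero. By induction, the first three coefficients of $\Sigma=\Sigma_{L+1}$ are positive. The tangent kernel is $\Sigma$ plus products of series with nonnegative coefficients (Jacot et al., 2018), so (A) holds.

For ReLU, $c_{L,n}^2\asymp n^{-5/2}$ for even $n$. The function $\Sigma_L/\Sigma_L(1)$ is a nonconstant probability generating function. By the law of large numbers, for large $n$ its $n$-th power puts at least half of its mass on exponents above $cn$, for some $c>0$. This gives (B) with $\zeta=3/2$.

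### A.3 Classical Results

We use the following facts.

1. $|H_\alpha(x)|\le e^{|x|^2/4}$ (Indritz, 1961).
2. The restriction of $\gamma$ to a ball has Poincaré constant at most $1$ (Brascamp and Lieb, 1976).
3. For $p\ge\ell$, the Gram matrix $Q$ of $\ell$ independent samples from $\nu$ has density proportional to $(\det Q)^{(p-\ell-1)/2}$ on the positive definite matrices with unit diagonal (Muirhead, 1982, Section 5.1).
4. Positive trace-class operators satisfy $\|\Xi^{1/2}-\Xi'^{1/2}\|_{HS}^2\le\|\Xi-\Xi'\|_1$ (Powers and Størmer, 1970).
5. A $1$-Lipschitz function of a Gaussian vector with covariance $\Xi$ is sub-Gaussian about its mean, with variance parameter $\|\Xi\|$. The image of the unit ball under an operator $T$ has a $\delta$-net of log-cardinality at most $C\|T\|_{HS}^2/\delta^2$, by Sudakov's inequality (Ledoux and Talagrand, 1991).
6. A spherical harmonic $Y$ of degree $l$ satisfies $\|Y\|_{L_n(\nu)}\le(n-1)^{l/2}\|Y\|_{L_2(\nu)}$ for $n\ge2$ (Beckner, 1992).

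## B Proofs

### B.1 Preliminary Results

We control the law of the logits by second moments, as is classical for occupation densities (Geman and Horowitz, 1980). Set

$$s_\alpha=\int H_\alpha(h)\,d\nu,\qquad v_\alpha=\int H_\alpha(h)\,\psi\,d\nu,\qquad s=\sum_\alpha s_\alpha H_\alpha,\qquad v=\sum_\alpha v_\alpha H_\alpha.$$

**Lemma 6.** *For large $p$, almost surely, both series converge in $L_2(\gamma)$, and $\rho=s\gamma$ and $h_\#(\psi\nu)=v\gamma$. Moreover,*

$$\|s-1\|_\gamma+\sup_{\mathcal B}|s-1|=o_P(1),\qquad\|v-\pi v\|_\gamma^2+\rho(\mathbb R^d\setminus\mathcal B')=O_P(p^{-K/2}).$$

*Proof.* We have $\mathbb E[H_\alpha(h(z))H_\alpha(h(z'))]=\xi(z\cdot z')^{|\alpha|}$, and $|\xi(t)|\le|t|$ by (A). Thus (10) gives, for all fixed $n$ and $K'\ge1$,

$$\mathbb E\sum_{|\alpha|\ge K'}|\alpha|^n\big(s_\alpha^2+|v_\alpha|^2\big)=O(p^{-K'/2}). \tag{11}$$

This proves convergence and the two $L_2$ bounds. Since $\mathbb E\rho=\gamma$, the tail bound follows from (9), and $\rho$ almost surely has all exponential moments. So does $|s|\gamma$. The measures $\rho$ and $s\gamma$ have the same polynomial moments and therefore coincide. The same argument applies to each coordinate of $v$.

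By Cauchy–Schwarz and (11) with $n=d+1$, we have $\sum_{|\alpha|\ge3K}|s_\alpha|=O_P(p^{-3K/4})$. Using Fact 1 for these terms and $s_0=1$,

$$\sup_{\mathcal B}|s-1|\le O_P(R^{3K}p^{-1/4})+p^{K/2}O_P(p^{-3K/4})=o_P(1).\qquad\square$$

With $v_u=(u_i^\top v)_{i\le d}$, we now have $D(f)^\top u=\int\nabla f\cdot v_u\,d\gamma$. The next lemma reduces (1) to polynomials, up to an arbitrarily high power of $1/p$.

**Lemma 7.** *For all $u$,*

$$(1-o_P(1))\|u\|_K\le\|u\|_W\le(1+o_P(1))\|u\|_K+O_P(p^{-K/4})|u|.$$

*Proof.* By (1), $\|u\|_W$ is the supremum of $D(f)^\top u$ subject to $\int|\nabla f|^2d\rho\le1$. Polynomials are admissible after a cutoff, and the moments of $\rho$ converge in probability to those of $\gamma$. This gives the lower bound.

For the upper bound, define

$$\|u\|_{\rm loc}=\sup\Big\{\int_{\mathcal B'}\nabla f\cdot v_u\,d\gamma\ :\ f\text{ smooth},\ \int_{\mathcal B}|\nabla f|^2d\gamma\le1\Big\}.$$

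Since $|B(z)u|^2\le\kappa(1)|u|^2$, Cauchy–Schwarz outside $\mathcal B'$ gives

$$\|u\|_W\le\big(\inf_{\mathcal B}s\big)^{-1/2}\|u\|_{\rm loc}+\big(\kappa(1)\rho(\mathbb R^d\setminus\mathcal B')\big)^{1/2}|u|. \tag{12}$$

Let $f$ be admissible for $\|u\|_{\rm loc}$, with Gaussian mean zero on $\mathcal B$, and put $w=1_{\mathcal B'}\nabla f$. Let $\chi$ be the $1$-Lipschitz radial cutoff equal to $1$ on $\mathcal B'$ and to $0$ outside $\mathcal B$. Fact 2 gives $\|\nabla(\chi f)\|_\gamma\le2$. Moreover $\pi\nabla(\chi f)=\nabla F$, where $F$ is the Hermite truncation of $\chi f$ at degree $K$.

The field $\nabla(\chi f)-w$ has norm at most $2$ and vanishes on $\mathcal B'$. By (9), its Hermite coefficients of degree less than $K$ are $o(1)$, uniformly in $f$, and in fact $O(p^{-K/4})$. Hence

$$\|\nabla F-\pi w\|_\gamma=O(p^{-K/4}),\qquad\|\nabla F\|_\gamma\le1+o(1).$$

Now write

$$\int w\cdot v_u\,d\gamma=D(F)^\top u+\int(\pi w-\nabla F)\cdot v_u\,d\gamma+\int w\cdot(v_u-\pi v_u)\,d\gamma.$$

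The first term is at most $(1+o(1))\|u\|_K$. The other two are $O_P(p^{-K/4})|u|$, by Lemma 6 and $\|v\|_\gamma=O_P(1)$. Inserting this bound on $\|u\|_{\rm loc}$ into (12) and using Lemma 6 again concludes the proof. $\square$

### B.2 Expression of the Spectrum

*Proof of Theorem 1.* Take $K=2k+1$. Then $p^{-K/2}=o(\epsilon)$, so Lemma 7 gives $G_W+\epsilon I\approx G_K+\epsilon I$. Proposition 8 below gives the ranks and (8), because the levels $j>k$ are $o(\epsilon)$. For the eigenvalues, apply (8) with $k+1$ in place of $k$ and $\epsilon=p^{-k-1}$, and use the min-max principle. $\square$

**Proposition 8.** *With probability tending to one, $P_j$ has rank $\binom{d+j}{j+1}$ for $j<K$. Moreover $G_K\approx\sum_{j<K}a_jp^{-j}P_j$.*

The proof uses the following power series in $b\in\mathbb R^d$:

$$\mathcal Z(b)=\int e^{\sqrt p\,b\cdot h-p|b|^2/2}d\nu,\qquad\Psi(b)=\frac1{\mathcal Z(b)}\int e^{\sqrt p\,b\cdot h-p|b|^2/2}\,\psi\,d\nu.$$

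Let $\Gamma_p(b,b')=\Psi(b)^\top\Psi(b')$. Since $\mathcal Z(0)=1$, its Taylor coefficients are polynomials in the $s_\alpha$ and $v_\alpha^\top v_{\alpha'}$, and they have all moments. Let $\tau$ be the power series solving $\tau(x)=x\,\xi'(\tau(x))$. Lagrange inversion gives

$$\kappa(\tau(x))=\sum_{j\ge0}a_j\frac{x^j}{j!}. \tag{13}$$

**Lemma 9.** *There is a deterministic power series $c(b)$ with $c(0)=1$ such that each Taylor coefficient of $\Gamma_p(b,b')$ converges in $L_2(\mathbb P)$ to the corresponding coefficient of*

$$\kappa\big(\tau(c(b)c(b')\,b\cdot b')\big).$$

*Proof of Proposition 8.* Expand

$$b\otimes\Psi(b)=\sum_{|\alpha|\ge1}U_\alpha\frac{b^\alpha}{\sqrt{\alpha!}},\qquad U_\alpha\in\mathcal F^d.$$

Apply $D$ to the Hermite generating function at $\beta=\sqrt p\,b$. This gives

$$\sum_\alpha D(H_\alpha)\frac{\beta^\alpha}{\sqrt{\alpha!}}=\Big(\sum_\alpha s_\alpha\frac{\beta^\alpha}{\sqrt{\alpha!}}\Big)\Big(\sum_\alpha p^{-(|\alpha|-1)/2}U_\alpha\frac{\beta^\alpha}{\sqrt{\alpha!}}\Big). \tag{14}$$

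In particular, $S_j$ is spanned by the $U_\alpha$ with $|\alpha|\le j+1$.

The Gram matrix of the $U_\alpha$ has generating function $(b\cdot b')\Gamma_p(b,b')$. By Lemma 9, (13) and the multinomial formula, this converges coefficientwise to

$$\sum_{|\alpha|\ge1}|\alpha|\,a_{|\alpha|-1}\,\phi_\alpha(b)\phi_\alpha(b'),\qquad\phi_\alpha(b)=c(b)^{|\alpha|-1}\frac{b^\alpha}{\sqrt{\alpha!}}.$$

Each $\phi_\alpha$ equals $b^\alpha/\sqrt{\alpha!}$ plus terms of higher degree. The limiting Gram matrix for $|\alpha|\le K$ is therefore

$$\mathsf T\operatorname{diag}(|\alpha|a_{|\alpha|-1})\,\mathsf T^\top,$$

where $\mathsf T$ is block lower triangular with respect to the degree and has identity diagonal blocks. This matrix is positive definite, so the block Cholesky factorization is continuous there.

Let $V_\alpha$ be the component of $U_\alpha$ orthogonal to all $U_{\alpha'}$ of lower degree. By this continuity,

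$$V_\alpha^\top V_{\alpha'}=|\alpha|a_{|\alpha|-1}\delta_{\alpha\alpha'}+o_P(1),\qquad U_\alpha=V_\alpha+\sum_{|\alpha'|<|\alpha|}O_P(1)V_{\alpha'}. \tag{15}$$

Set $W_\alpha=p^{-(|\alpha|-1)/2}V_\alpha$. Since $s_0=1$ and $s_\alpha=o_P(1)$ for $\alpha\ne0$, equations (14) and (15) give

$$D(H_\alpha)=W_\alpha+\sum_{|\alpha'|<|\alpha|}o_P(1)W_{\alpha'}.$$

The vector $(D(H_\alpha)^\top u)_\alpha$ is thus the image of $(W_\alpha^\top u)_\alpha$ under a matrix $I+o_P(1)$ that does not depend on $u$. Hence $G_K\approx\sum_\alpha|\alpha|^{-1}W_\alpha W_\alpha^\top$.

The $\binom{d+j}{j+1}$ vectors $W_\alpha$ with $|\alpha|=j+1$ span the range of $P_j$. By (15), their Gram matrix is $(j+1)a_jp^{-j}(I+o_P(1))$. Both claims follow. $\square$

The function $\mathcal Z$ is the partition function of a spherical spin glass, and (18) below is a form of its replica-symmetric equation (Crisanti and Sommers, 1992). We use an observation familiar in physics: at each order of perturbation theory, the dependence on the number of replicas is polynomial. The continuation to zero replicas is then an interpolation.

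*Proof of Lemma 9.* Let $\mathbf b=(b_1,\dots,b_4)$ and $n\in\mathbb N^4$, and write $\mathcal Z^n=\prod_i\mathcal Z(b_i)^{n_i}$. Taking expectations coefficientwise, define

$$\mathcal R_{p,n}(\mathbf b)=\frac{\mathbb E[\mathcal Z^n\,\Gamma_p(b_1,b_2)\Gamma_p(b_3,b_4)]}{\mathbb E[\mathcal Z^n]}.$$

*Step 1: dependence on $n$.* By the binomial series, each coefficient of total degree $j$ in $\mathcal Z^n$ is a polynomial in $n$ of degree at most $j$. This property is preserved by products, by expectations and by inversion of a series with constant term $1$. It therefore holds for $\mathcal R_{p,n}$, with the same degree bound for every $p$.

*Step 2: the limit when all $n_i\ge2$.* Divide $\ell=\sum n_i$ indices into four groups of sizes $n_i$, and let $i(a)$ be the group of index $a$. Choose an index $a_i$ in each group. Write the numerator and denominator as integrals over $\ell$ independent inputs with Gram matrix $Q$. Averaging over $h$ commutes with differentiation in $\mathbf b$, by dominated convergence. With Fact 3, we obtain $\mathcal R_{p,n}=I_p[g]/I_p[1]$, where $g(Q)=\kappa(Q_{a_1a_2})\kappa(Q_{a_3a_4})$ and

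$$I_p[g]=\int g(Q)(\det Q)^{-\frac{\ell+1}2}e^{p\Lambda_{\mathbf b}(Q)}dQ,$$

$$\Lambda_{\mathbf b}(Q)=\tfrac12\log\det Q+\sum_{a<a'}(b_{i(a)}\cdot b_{i(a')})\,\xi(Q_{aa'}).$$

By Hadamard's inequality, $\Lambda_0$ attains its maximum $0$ only at $Q=I$. Its Hessian there is minus the identity. For small $\mathbf b$, the function $\Lambda_{\mathbf b}$ therefore has a unique critical point $Q^*(\mathbf b)$ near $I$. It is smooth in $\mathbf b$, and we call its value $\Lambda^*(\mathbf b)$. The Morse lemma with parameters provides local coordinates $y$, smooth in $\mathbf b$, in which $\Lambda_{\mathbf b}=\Lambda^*(\mathbf b)-|y|^2/2$.

Split $I_p[g]$ with a fixed smooth cutoff that equals $1$ near $I$ and is supported in this chart. With $D_0=\binom\ell2$ and $Y$ standard Gaussian in $\mathbb R^{D_0}$,

$$\Big(\frac p{2\pi}\Big)^{D_0/2}e^{-p\Lambda^*(\mathbf b)}I_p[g]=\mathbb E\,J_g(\mathbf b,Y/\sqrt p)+\text{remainder}.$$

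Here $J_g$ does not depend on $p$, is smooth, and has compact support in $y$. It satisfies $J_g(\mathbf b,0)=g(Q^*(\mathbf b))J_1(\mathbf b,0)$ and $J_1(0,0)>0$.

On the domain of the remainder, $\det Q$ is bounded away from $1$. Each derivative of the remainder at $\mathbf b=0$ is therefore at most a polynomial in $p$ times an exponentially small factor. The derivatives of the first term converge by dominated convergence. Thus

$$\mathcal R_{p,n}\to g(Q^*(\mathbf b))\quad\text{coefficientwise}. \tag{16}$$

*Step 3: the critical point.* By uniqueness, $Q^*$ is invariant under permutations within the groups. So $Q^*_{aa'}=q_{i(a)i(a')}$ for $a\ne a'$, where $q$ is a symmetric $4\times4$ matrix. Put

$$\Delta=\operatorname{diag}(1-q_{ii}),\qquad\mathsf n=\operatorname{diag}(n_i),\qquad\mathsf X_{ij}=(b_i\cdot b_j)\,\xi'(q_{ij}).$$

By the Woodbury identity, the off-diagonal entries of $(Q^*)^{-1}$ are the corresponding entries of $-\Delta^{-1}q(\Delta+\mathsf nq)^{-1}$. The critical point equation $(Q^{*-1})_{aa'}+\mathsf X_{i(a)i(a')}=0$ becomes

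$$q=\Delta\,\mathsf X\,(\Delta+\mathsf nq). \tag{17}$$

The right side carries a factor of degree two in $\mathbf b$. Hence (17) determines the Taylor coefficients of $q$ recursively, as polynomials in $n$.

*Step 4: interpolation.* Fix a coefficient of $\mathcal R_{p,n}$. By Step 1, it is a polynomial in $n$ whose degree is bounded independently of $p$. By (16), it converges at every point of $\{2,3,\dots\}^4$ to the polynomial supplied by Step 3. Lagrange interpolation extends the convergence to $n=0$. Therefore

$$\mathbb E[\Gamma_p(b_1,b_2)\Gamma_p(b_3,b_4)]\to\kappa(q_{12})\kappa(q_{34})$$

coefficientwise, where

$$q_{ij}=(1-q_{ii})(1-q_{jj})(b_i\cdot b_j)\,\xi'(q_{ij}). \tag{18}$$

The diagonal equations show that $1-q_{ii}=c(b_i)$ for a single series $c$ with $c(0)=1$. Then $q_{ij}=\tau(c(b_i)c(b_j)\,b_i\cdot b_j)$.

The same argument with $g=\kappa(Q_{a_1a_2})$ gives $\mathbb E\Gamma_p(b_1,b_2)\to\kappa(q_{12})$. The mean of each coefficient of $\Gamma_p$ thus converges to the stated value, and its second moment converges to the square of that value. $\square$

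### B.3 Finite Width

*Proof of Theorem 2.* Fix a large $p>2d+3$. Until the last paragraph, limits are in probability as $m\to\infty$.

*Step 1: replacing the Jacobian.* With probability tending to one, all weight matrices and bias vectors have norm $O(\sqrt m)$. On that event, $\varphi^L$ and the Jacobian $B_m$ are bounded uniformly in $z$ and $m$. Pointwise convergence of the tangent kernel then gives $B_mB_m^\top\to BB^\top$ in Hilbert–Schmidt norm on $L_2(\nu)^d$.

Let $\Pi_m$ project onto the closure of $\{\nabla f\circ h^{(m)}\}$. The nonzero eigenvalues of $G_W^{(m)}$ are those of $\Pi_mB_mB_m^\top\Pi_m$. By Weyl's inequality we may replace $B_m$ by $B$. It remains to study $\|u\|_{W,m}=\|\Pi_mBu\|$.

Given the hidden layers, the outputs are independent Gaussian elements of $L_2(\nu)$. Their covariance operators converge in Hilbert–Schmidt norm, and their traces converge, so they converge in trace norm. Apply their square roots to a common white noise. By Fact 4, this couples $h^{(m)}$ with the limit process $h^{(\infty)}$ so that $h^{(m)}\to h^{(\infty)}$ in $L_2(\nu)^d$.

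*Step 2: the features separate the inputs.* There are an interval $J$ and a constant $c>0$ such that

$$|\sigma(x)-\sigma(x')|\ge c\min(|x-x'|,1)\qquad(x\in J,\ x'\in\mathbb R).$$

Let $E_m$ be the set of inputs for which every hidden layer has at least $\eta m$ preactivations in $J$. For small fixed $\eta>0$, the law of large numbers gives $\nu(E_m)\to1$.

Fix $z,z'$, and put $\varrho_l=\min(1,|\varphi^l(z)-\varphi^l(z')|)$. We can write

$$x^l(z)-x^l(z')=\sigma_w|\varphi^{l-1}(z)-\varphi^{l-1}(z')|\,g^l,$$

with independent standard Gaussian vectors $g^l$. If $z\in E_m$, then

$$\varrho_l\ge c'Y_l\,\varrho_{l-1},\qquad Y_l^2=\min_{|I|\ge\eta m}\frac1m\sum_{i\in I}\min\big((g_i^l)^2,1\big).$$

For $y^2<\eta/2$, the event $Y_l\le y$ forces at least $\eta m/2$ coordinates to satisfy $|g_i^l|\le y\sqrt{2/\eta}$. Its probability is at most $2^m(y\sqrt{2/\eta})^{\eta m/2}$. Every negative moment of $Y_l$ is therefore bounded for large $m$, and

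$$\mathbb E\big[1_{E_m}(z)\,\varrho_L^{-2d-2}\big]\le C\varrho_0^{-2d-2}.$$

The right side is integrable under $\nu\otimes\nu$.

*Step 3: convergence of densities.* Let $\Phi_m(\omega)=\int_{E_m}e^{i\omega\cdot h^{(m)}}\psi\,d\nu$. Averaging over the last layer gives

$$\mathbb E|\Phi_m(\omega)|^2\le\kappa(1)\,\mathbb E\iint1_{E_m}(z)e^{-\sigma_w^2|\omega|^2\varrho_L^2/2}\,d\nu\,d\nu\le C(1+|\omega|)^{-2d-2}.$$

By Step 1, $\Phi_m(\omega)$ converges for each $\omega$ to $\Phi(\omega)=\int e^{i\omega\cdot h^{(\infty)}}\psi\,d\nu$. Dominated convergence gives $\mathbb E\int|\Phi_m-\Phi|\,d\omega\to0$. The corresponding Lebesgue densities thus converge uniformly.

Apply to $h^{(m)}$ the translation and scaling that send $h^{(\infty)}$ to $h$. Let $s^{(m)}$ and $v^{(m)}$ be the densities, relative to $\gamma$, of the images of $1_{E_m}\nu$ and $1_{E_m}\psi\nu$. Then $v^{(m)}\to v$ uniformly on $\mathcal B$. The first coordinate of $\psi$ is a positive constant, so $s^{(m)}\to s$ uniformly on $\mathcal B$ as well.

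*Step 4: comparison of the norms.* Repeat the derivation of (12), applying Cauchy–Schwarz outside $E_m\cap\{h^{(m)}\in\mathcal B'\}$. The mass of this outside region tends to $\rho(\mathbb R^d\setminus\mathcal B')$. On the event $\inf_{\mathcal B}s>0$, Step 3 shows that $\|u\|_{W,m}$ is at most the right side of (12) plus $o(1)|u|$.

Conversely, $B$ is compact. So $G_W$ is approximated in norm by restricting (1) to the span of finitely many test functions whose gradients are orthonormal in $L_2(\rho)$. For these functions, both terms of (1) converge as $m\to\infty$. Hence $\|u\|_{W,m}\ge\|u\|_W-o(1)|u|$.

The bounds of Lemma 7 therefore hold for $\|u\|_{W,m}$, up to an error that vanishes as $m\to\infty$, uniformly over $|u|\le1$. Letting $p\to\infty$ and using Proposition 8 with $K=2k+1$ proves the theorem. $\square$

### B.4 Consistency Results

*Proof of Theorem 3.* Take $K=2k+1$. By Lemma 6, the law of $(X_1,\dots,X_M)$ converges in total variation to $\gamma^{\otimes M}$. Use Gram–Schmidt to choose a basis $f_j$ of $\mathcal H_M$ whose gradients are orthonormal in $L_2(\gamma)$. The quantities $\|\nabla f_j\|_\infty$ and $\|f_j\|_{\mathcal H}$ are finite measurable functions of the basis points and indices, so they are $O_P(1)$.

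Condition on $h$, the indices and the first $M$ samples. These samples contribute $O_P(1/N)$ to the empirical averages. Chebyshev's inequality for the others gives

$$|\widehat D(f_j)-D(f_j)|=O_P(N^{-1/2}).$$

In the same way, and because $\|s-1\|_\gamma=o_P(1)$ and $\lambda\to0$, the quadratic part of (3) has matrix $I+o_P(1)$ in this basis. Let $\Pi$ be the projector onto $\nabla\mathcal H_M$ in $L_2(\gamma)^d$. Then

$$\|u\|_{M,N}=(1+o_P(1))\|\Pi v_u\|_\gamma+O_P(N^{-1/2})|u|. \tag{19}$$

*(a)* Let $\mathcal G$ be the closed span of the fields $\nabla H_\alpha$. It contains $\nabla\mathcal H_M$. The projection of $\pi v_u$ onto $\mathcal G$ is $\nabla F_u$, where $F_u$ has degree at most $K$ and $\|\nabla F_u\|_\gamma=\|u\|_K$. Let

$$\eta_M=\sup\big\{\|\nabla F-\Pi\nabla F\|_\gamma:\ \deg F\le K,\ \|\nabla F\|_\gamma\le1\big\}.$$

By Lemma 6,

$$\big|\,\|\Pi v_u\|_\gamma-\|u\|_K\big|\le\eta_M\|u\|_K+O_P(p^{-K/4})|u|. \tag{20}$$

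We claim that $\eta_M\to0$ almost surely as $M\to\infty$ when the basis points are independent with law $\gamma$. For each $i$, the points with $i_j=i$ are almost surely dense. Suppose that $w\in\mathcal G$ is orthogonal to every $\nabla\mathcal H_M$. By continuity, the convolution of the Gaussian kernel with $\operatorname{div}(w\gamma)$ has zero gradient. Taking Fourier transforms gives $\omega\cdot\widehat{w\gamma}(\omega)=0$ for all $\omega$. Differentiating at $\omega=0$ shows that $w$ is orthogonal to the gradient of every polynomial, so $w=0$. The increasing union of the spaces $\nabla\mathcal H_M$ is thus dense in $\mathcal G$. The claim follows, since $\eta_M$ involves a fixed finite-dimensional space.

Choose $M_0$ so that $\eta_{M_0}\le\delta/10$ with probability at least $1-\delta$ under this law, assuming $\delta<1$. This choice depends only on $d,K,\delta$ and the bandwidth. Both $N^{-1/2}$ and $p^{-K/4}$ are $o(\sqrt\epsilon)$. So (19), (20) and Lemma 7 prove (a).

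*(b)* Let $P^\perp$ project onto the orthogonal complement of $S_k+\mathbb RD(f_1)$. Set

$$y_n=P^\perp B(Z_n)^\top\nabla f_1(X_n),\qquad u=\frac1N\sum_ny_n=P^\perp\widehat D(f_1).$$

For $n>M$, the vectors $y_n$ are conditionally independent, identically distributed, centered and bounded by $O_P(1)$. The range of $\bar B^\top$ is $S_0$, so we may replace $B$ by $B-\bar B$ in $y_n$.

Before projection, the second-moment operator of $(B-\bar B)^\top\nabla f_1(h)$ has trace

$$(\kappa(1)-\mu_0)\int|\nabla f_1|^2d\rho=\kappa(1)-\kappa(0)+o_P(1).$$

Its norm is at most $\mu_1\|\nabla f_1\|_\infty^2=o_P(1)$. Removing a bounded number of directions therefore changes the trace by $o_P(1)$. Conditionally, we thus have $\mathbb E|y_n|^2=\kappa(1)-\kappa(0)+o_P(1)$, and $\mathbb E(y_n^\top y_{n'})^2=o_P(1)$ for $n\ne n'$. Chebyshev's inequality gives

$$N|u|^2=\kappa(1)-\kappa(0)+o_P(1).$$

Testing (3) with multiples of $f_1$ gives $\|u\|_{M,N}^2\ge(1-o_P(1))|u|^4$. Since $u\perp S_k$, Theorem 1 gives $u^\top(G_W+\epsilon I)u=(1+o_P(1))\epsilon|u|^2$. This proves (b). $\square$

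### B.5 Results Along Training

*Proof of Theorem 4.* We may assume that $A$ is an integer. Constants depend on $A$, $d$, $\xi$ and $\kappa$.

*Step 1: high frequencies.* Let $\Phi_\theta(\omega)=\int e^{i\omega\cdot h_\theta}\psi\,d\nu$. For $l\ge1$, write $h=h^-+h^+$ with independent Gaussian summands, where $h^+$ has covariance $\xi^+(t)=\sum_{j\ge l}\xi_jt^j$. Since $|\xi^+(t)|\le|t|^l$, the Schur test shows that its covariance operator has norm at most $e_l$.

Condition on $h^-$ and fix $\theta$. The mean of $\Phi_\theta(\omega)$ has norm at most $Ce^{-\xi^+(1)|\omega|^2/2}$. Its variance is at most

$$\kappa(1)\,e^{-\xi^+(1)|\omega|^2}\,\mathbb E\big|e^{|\omega|^2\xi^+(t)}-1\big|\le\kappa(1)|\omega|^2e_l.$$

Also, $\Phi_\theta(\omega)$ is a $C|\omega|$-Lipschitz function of $h_\theta\in L_2(\nu)^d$. By Fact 5, its norm is sub-Gaussian with variance parameter $C|\omega|^2e_l$.

Since $\|B\|_{HS}^2=d\kappa(1)$, the set $\{B\theta:|\theta|\le p^A\}$ has a $\delta$-net of log-cardinality at most $Cp^{2A}/\delta^2$. Take $\delta=e_l^{1/4}$ and apply the sub-Gaussian maximal inequality on the net. This yields

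$$\mathbb E\sup_{|\theta|\le p^A}|\Phi_\theta(\omega)|\le C\big(e^{-\xi^+(1)|\omega|^2/2}+p^A|\omega|\,e_l^{1/4}\big).$$

For $|\omega|\ge1$, choose $l=K+\lceil|\omega|^{1/\zeta}\rceil$ with $K=8(2A+1)$. Assumption (B) gives $\xi^+(1)\ge c/|\omega|$. Estimate (10), with $n\ge4\zeta(d+2)$, gives $e_l^{1/4}\le Cp^{-2A-1}|\omega|^{-d-2}$. If $\Omega$ is a large multiple of $\log p$, it follows that

$$\int_{|\omega|>\Omega}\ \sup_{|\theta|\le p^A}|\Phi_\theta(\omega)|\,d\omega=O_P(p^{-A-1}). \tag{21}$$

*Step 2: tails.* Suppose also that $\|h_\theta\|_{L_2(\nu)}\le A$. Since $\|h\|_{L_2(\nu)}^2\to d$, we have $\|B\theta\|_{L_2(\nu)}\le C$ for all such $\theta$, with probability tending to one.

Let $l_0=3A+1$. By (6), the harmonics of $B\theta$ of degree at least $l_0$ have total squared norm at most $p^{2A}\kappa(1)/n_{l_0}=O(p^{-A-1})$. By Fact 6, the remaining part has $L_n(\nu)$ norm at most $Cn^{l_0/2}$. Apply Markov's inequality to both parts, with $n=(A+1)\log p$ for the second, and use $\mathbb E\rho=\gamma$ for $h$. With $R_0=(\log p)^{l_0}$, we obtain

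$$\sup_\theta\rho_\theta(|x|>R_0)=O_P(p^{-A-1}). \tag{22}$$

*Step 3: the rank.* By (21), the measure $(h_\theta)_\#(\psi\nu)$ has the Lebesgue density

$$g_\theta(x)=(2\pi)^{-d}\int e^{-i\omega\cdot x}\Phi_\theta(\omega)\,d\omega.$$

Restrict this integral to $|\omega|\le\Omega$. Replace the exponential by its Taylor polynomial of degree less than $J=\lceil e^2R_0\Omega\rceil$. For $|x|\le R_0$, the Taylor error is at most $e^{-J}$. So on that ball, uniformly in $\theta$, the density $g_\theta$ is within $O_P(p^{-A-1})$ of a polynomial with at most $J^d$ coefficients in $\mathcal F$.

Require each block $u_i$ of $u$ to be orthogonal to these coefficients. This defines a subspace of codimension at most $dJ^d$. For $u$ in this subspace, (2) and the bound $|B(z)u|\le C|u|$ give

$$u^\top G_W(\theta)u\le C|u|\,\big\|\mathbb E_\nu[Bu\mid h_\theta]\big\|_{L_1(\nu)}=C|u|\int\big|(u_i^\top g_\theta(x))_{i\le d}\big|\,dx.$$

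By (22) and the polynomial approximation, this is at most $(R_0^d+1)\,O_P(p^{-A-1})|u|^2$. It is below $p^{-A}|u|^2$ with probability tending to one, simultaneously for all admissible $\theta$. Since $dJ^d$ is polylogarithmic in $p$, the min-max principle concludes the proof. $\square$

*Proof of Proposition 5.* The numbers $\tilde\lambda_i$ are the min-max values of

$$\frac{\epsilon\,u^\top G_{GN}u}{u^\top G_W(\theta)u+\epsilon|u|^2}.$$

This quotient is at most the Rayleigh quotient of $G_{GN}$. On a subspace of codimension $r$, it is at least $(1+\delta)^{-1}$ times that Rayleigh quotient. Finally, (2) and (6) give

$$G_{GN}\preceq G_W(\theta)+\mu_1I\preceq\frac{\mu_1}\epsilon\big(G_W(\theta)+\epsilon I\big),$$

so the quotient is at most $\mu_1$. $\square$
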